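\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Sharp First-Power Convergence Criterion for Nonlinear Conjugate Gradient Methods in Multiobjective Interval Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we improve the general convergence theorem of Mondal, Ghosh, Liu and Li for the nonlinear conjugate gradient method in multiobjective interval optimization. That theorem, like its scalar and vector predecessors, requires Lipschitz gradients and search directions with $\sum\|d^k\|^{-2}=+\infty$. For bounded iterates and nonnegative parameters, we prove that $\sum\|d^k\|^{-1}=+\infty$ suffices, with no Lipschitz condition, on a class of problems that we call regular. A problem is regular if one of its objectives has strictly convex width. Moreover, almost every smooth problem with at least two objectives, real-valued or interval-valued, is regular in every dimension. Examples show that the new growth condition is optimal and that neither regularity nor nonnegativity can be omitted. Further, we weaken the growth condition for arbitrary problems under the original hypotheses. Finally, we derive convergence for parameters up to the full Dai-Yuan value and beyond the Fletcher-Reeves value.
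\end{abstract}

\section{Introduction}

In a \emph{multiobjective interval optimization problem} (MIOP), several objectives are minimized together, and each of them is an \emph{interval-valued map} (IVM) whose width records the uncertainty in the data. Real-valued multiobjective optimization is the case of zero width.

A nonlinear conjugate gradient method for such a problem moves along $d^k=v(x^k)+\beta_kd^{k-1}$, where $v$ is the steepest descent direction. When $d^k$ is long, it carries little of the current gradient information, and the method may stall. The basic question of the convergence theory is how fast $\|d^k\|$ may grow. The standard answer is the condition
\begin{equation}\label{square}
\sum_{k\ge0}\frac1{\|d^k\|^2}=+\infty,
\end{equation}
which permits growth of order $\sqrt k$. We show that for typical problems with several objectives the correct order is $k$.

\subsection{Literature Survey}

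For one real objective, convergence under \eqref{square} follows from the Zoutendijk condition when the directions have sufficient descent; see Gilbert and Nocedal \cite{GN}. Dai et al.\ \cite{Dai} showed that descent is enough under the strong Wolfe conditions, and Dai and Yuan \cite{DY} gave a criterion in terms of the parameters $\beta_k$ that cannot be relaxed in general. Lucambio P\'erez and Prudente \cite{LP18} carried \eqref{square} over to vector optimization, and Ghosh et al.\ \cite{set} to set optimization. Mondal, Ghosh, Liu and Li \cite[Theorem 4.1]{MGLL} proved it for MIOPs. They also treated proper fractions of the Fletcher-Reeves (FR), conjugate descent (CD) and Dai-Yuan (DY) parameters. The subsequent study \cite{PRP} of three further parameters for MIOPs rests on the same criterion. All these results assume Lipschitz gradients. In the scalar case, Li, Ni and Zhang \cite{LNZ} avoid this assumption for a particular modified method.

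The closest recent work is that of Lucambio P\'erez and Prudente \cite{LP26}, who proved convergence of the unscaled FR and DY methods in vector optimization. Their general result \cite[Theorem 4.3]{LP26} assumes Lipschitz gradients and $0\le\beta_k\le\pi_k/\pi_{k-1}$, where $\pi_k$ lies between positive multiples of $\|v(x^k)\|^2$ and of the rate of descent along $d^k$. Its proof bounds $v(x^k)^\top d^{k-1}$ by the decrease of the objectives and arrives at $\|d^k\|/\pi_k=O(\sqrt k)$.

\subsection{Motivation and Work Done}

The exponent $2$ in \eqref{square} is needed in the scalar case because the iterates can circulate forever near a level curve. With several objectives, they would have to follow a curve that keeps every objective constant and bends only towards $v$. These requirements are overdetermined. Making this observation precise leads to the following contributions.
\begin{enumerate}
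\item[(i)] We define neutral arcs and call an MIOP regular if it has none. We prove that one objective of strictly convex width makes an MIOP regular (Proposition \ref{criteria}), and that almost every smooth problem with $m\ge2$ objectives is regular (Theorem \ref{generic}).
\item[(ii)] For regular problems, bounded iterates and $\beta_k\ge0$, we replace \eqref{square} by $\sum\|d^k\|^{-1}=+\infty$ and remove the Lipschitz assumption (Theorem \ref{main}). This is the main result. To our knowledge, it is new for real-valued objectives as well.
\item[(iii)] For arbitrary problems, we weaken \eqref{square} under exactly the hypotheses of \cite[Theorem 4.1]{MGLL}. We also show that growth of order $\sqrt k$ needs no Lipschitz assumption when the iterates are bounded, $\beta_k\ge0$ and sufficient descent holds (Theorem \ref{allproblems}).
\item[(iv)] We obtain a criterion on $\beta_k$ that contains \cite[Theorem 4.3]{LP26} for the Pareto order. In the setting of (ii) it allows $\beta_k=(1+1/k)\beta_k^{FR}$ (Theorem \ref{parameters} and Corollary \ref{classical}).
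\item[(v)] We prove that the growth condition in (ii) is optimal, and that (ii) fails without regularity or without $\beta_k\ge0$ (Proposition \ref{sharp}).
\end{enumerate}

\subsection{Delineation}

Section \ref{prelim} fixes the notation, and Section \ref{method} describes the method. Regular problems are studied in Section \ref{regular}. Section \ref{convergence} contains the convergence theorems, and Section \ref{examples} the examples. Section \ref{conclusion} concludes.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm and $|d|$ for the vector with entries $|d_j|$.

\subsection{Interval Analysis}

For compact intervals, $\oplus$ and $\odot$ denote addition and multiplication by a scalar, and $[a_1,a_2]\preceq[b_1,b_2]$ means $a_1\le b_1$ and $a_2\le b_2$. An IVM on $\R^n$ with continuously differentiable endpoints has the form $\Gamma=[f-r,f+r]$, with centre $f\in C^1$ and radius $0\le r\in C^1$. Its $gH$-gradient has the entries $[\partial_jf-|\partial_jr|,\ \partial_jf+|\partial_jr|]$, so that
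\[
\nabla_{gH}\Gamma(x)^\top\odot d=\big[\nabla f(x)^\top d-|\nabla r(x)|^\top|d|,\ \nabla f(x)^\top d+|\nabla r(x)|^\top|d|\big].
\]

\subsection{Multiobjective Interval Optimization Problem}

We consider the MIOP
\begin{equation}\label{miop}
\min_{x\in\R^n}\ (G_1(x),\ldots,G_m(x))^\top,\qquad G_i=[f_i-r_i,\ f_i+r_i],\quad f_i,r_i\in C^1(\R^n),\quad r_i\ge0.
\end{equation}
Following \cite{MGLL}, where $\Psi(x,d)$ is written $\psi\circ\phi_x(d)$, define
\[
\Psi(x,d):=\max_{1\le i\le m}\big\{\nabla f_i(x)^\top d+|\nabla r_i(x)|^\top|d|\big\},\qquad
v(x):=\argmin_{d\in\R^n}\big\{\Psi(x,d)+\tfrac12\|d\|^2\big\}.
\]
We call $d$ a descent direction at $x$ if $\Psi(x,d)<0$. We call $x$ Pareto critical if $v(x)=0$, which is the test used in \cite{MGLL}. For a pair $\alpha=(i,S)$, where $S$ is a diagonal matrix with diagonal entries $\pm1$, put
\[
g_\alpha(x):=\nabla f_i(x)+S\nabla r_i(x),
\]
and let $C(x)$ be the convex hull of these finitely many vectors. It contains the gradients at $x$ of $f_i$ and $f_i\pm r_i$.

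\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $\Psi(x,d)=\max_{g\in C(x)}g^\top d$. In particular, $\Psi$ is sublinear in $d$.
\item[(ii)] The vector $-v(x)$ is the point of least norm in $C(x)$. Moreover, $\Psi(x,v(x))=-\|v(x)\|^2$ and $-\Psi(x,d)\le v(x)^\top d\le\Psi(x,-d)$ for all $d$.
\item[(iii)] The map $v$ is continuous.
\item[(iv)] If $\Psi(x,d)\le0$, then $-\nabla f_i(x)^\top d\ge\frac12\Psi(x,-d)$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is immediate. Let $g$ have least norm in $C(x)$. Then $\tilde g^\top g\ge\|g\|^2$ for all $\tilde g\in C(x)$, so $\Psi(x,-g)=-\|g\|^2$. Also
\[
\Psi(x,d)+\tfrac12\|d\|^2\ge g^\top d+\tfrac12\|d\|^2\ge-\tfrac12\|g\|^2,
\]
with equality throughout at $d=-g$. Hence $v(x)=-g$, and (ii) follows. Thus $v$ is locally bounded. Since $\Psi$ is continuous, every cluster point of $v(x')$ as $x'\to x$ solves the problem defining $v(x)$, which gives (iii). For (iv), take $i$ with $\Psi(x,-d)=-\nabla f_i(x)^\top d+|\nabla r_i(x)|^\top|d|$ and use $|\nabla r_i(x)|^\top|d|\le-\nabla f_i(x)^\top d$.
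\end{proof}

\section{Nonlinear Conjugate Gradient Method}\label{method}

\begin{definition}[Wolfe conditions \cite{MGLL}]
Let $0<\rho<\sigma<1$, and let $d$ be a descent direction at $x$. A step length $t>0$ satisfies the standard Wolfe conditions if
\begin{align}
G_i(x+td)&\preceq G_i(x)\oplus[\rho t,\rho t]\odot\Psi(x,d)\quad\text{for all }i,\label{armijo}\\
\Psi(x+td,d)&\ge\sigma\Psi(x,d).\label{curv}
\end{align}
It satisfies the strong Wolfe conditions if, in addition, $|\Psi(x+td,d)|\le\sigma|\Psi(x,d)|$.
\end{definition}

The last inequality is printed in reverse in \cite{MGLL}; the proofs there use it in the form given here.

\medskip
\noindent\textbf{Algorithm 1} (\cite{MGLL}, with zero tolerance).
\begin{description}
\item[Step 1] Choose $x^0\in\R^n$ and set $k=0$.
\item[Step 2] Compute $v^k:=v(x^k)$. Stop if $v^k=0$.
\item[Step 3] Set $d^0:=v^0$ if $k=0$. Otherwise choose $\beta_k\in\R$ and set $d^k:=v^k+\beta_kd^{k-1}$.
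\item[Step 4] Find a Wolfe step length $t_k$, set $x^{k+1}:=x^k+t_kd^k$, increase $k$, and go to Step 2.
\end{description}

Throughout, the algorithm is assumed not to stop. We consider the two regimes of \cite[Theorem 4.1]{MGLL}.
\begin{enumerate}
\item[(H1)] There is $\kappa>0$ such that, for all $k$, $\Psi(x^k,d^k)\le-\kappa\|v^k\|^2$ and $t_k$ satisfies the standard Wolfe conditions.
\item[(H2)] For all $k$, $\beta_k\ge0$, $d^k$ is a descent direction, and $t_k$ satisfies the strong Wolfe conditions.
\end{enumerate}

\section{Regular Problems}\label{regular}

The following notion depends only on the problem, and not on $x^0$, the parameters or the line search.

\begin{definition}[Neutral arc]\label{neutral}
A $C^1$ curve $y:[0,T]\to\R^n$ with $\|y'\|=1$ is a \emph{neutral arc} if there is a continuous, nondecreasing, nonconstant function $\Lambda$ on $[0,T]$ such that
\begin{equation}\label{bend}
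y'(t)=y'(0)+\int_0^tv(y(s))\,d\Lambda(s)\quad\text{for all }t\in[0,T],
\end{equation}
and, for every $t$ in the support $K$ of the measure $d\Lambda$,
\begin{equation}\label{flat}
v(y(t))\ne0\quad\text{and}\quad\nabla_{gH}G_i(y(t))^\top\odot y'(t)=[0,0]\quad\text{for all }i.
\end{equation}
The MIOP \eqref{miop} is \emph{regular} if it has no neutral arc.
\end{definition}

Since $d\Lambda$ is nonzero and has no atoms, $K$ is nonempty and compact, and every neighbourhood of a point of $K$ contains uncountably many points of $K$. We first give two tests for regularity that need no additional smoothness.

\begin{proposition}\label{criteria}
The MIOP \eqref{miop} is regular in each of the following cases.
\begin{enumerate}
\item[(i)] $C(x)$ spans $\R^n$ at every point that is not Pareto critical.
\item[(ii)] For some $i$, the restriction of $r_i$ to each translate of each coordinate subspace has at most countably many stationary points. This holds if $r_i$ is strictly convex.
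\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $y$ is a neutral arc. By \eqref{flat}, $y'(t)$ is orthogonal to $C(y(t))$ for $t\in K$, which is impossible in case (i).

In case (ii), let $J(t):=\{j:y_j'(t)\ne0\}$. Choose $t_0\in K$ such that $J:=J(t_0)$ has the largest cardinality among the sets $J(t)$, $t\in K$. Let $I\ni t_0$ be a relatively open interval on which $J(t)\supseteq J$. Then $J(t)=J$ on $K\cap I$. For $t\in I\setminus K$, let $s$ be the point of $K$ between $t_0$ and $t$ that is nearest to $t$. By \eqref{bend}, $y'(t)=y'(s)$. Hence $J(t)=J$ on all of $I$.

It follows that $y$ maps $I$ injectively into a translate of the coordinate subspace indexed by $J$. By \eqref{flat}, $\partial_jr_i(y(t))=0$ for all $j\in J$ and $t\in K\cap I$. This gives uncountably many stationary points of the restriction of $r_i$, a contradiction.
\end{proof}

For instance, one objective of the form $\bigoplus_{j=1}^n[\underline a_j,\overline a_j]\odot(x_j-z_j)^2$ with $\underline a_j<\overline a_j$, plus any real $C^1$ function, makes the problem regular, whatever the other objectives are. To treat general smooth problems, we extract a differential equation from \eqref{bend}.

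\begin{lemma}\label{odelemma}
Let $f_1\in C^2$, and let $y$ be a neutral arc. Then $K$ contains an interval $I$ of positive length. On $I$, every $f_i\circ y$ is constant, $\nabla f_1(y)^\top v(y)<0$, and $y$ is a $C^2$ solution of
\begin{equation}\label{ode}
y''=-\frac{y'^\top\nabla^2f_1(y)\,y'}{\nabla f_1(y)^\top v(y)}\,v(y).
\end{equation}
\end{lemma}

\begin{proof}
Consider the continuous functions $q:=y'^\top\nabla^2f_1(y)y'$ and $w:=-\nabla f_1(y)^\top v(y)$. By Lemma \ref{basic}, $w\ge\|v(y)\|^2>0$ on $K$. The function $\nabla f_1(y)^\top y'$ vanishes on $K$. So the product rule for Stieltjes integrals and \eqref{bend} give
\begin{equation}\label{balance}
\int_s^tq(u)\,du=\int_s^tw\,d\Lambda\quad\text{for all }s<t\text{ in }K.
\end{equation}
Call a component of $[\min K,\max K]\setminus K$ a gap. By \eqref{balance}, $q$ has integral zero over every gap. Taking $s=\min K$ and $t=\max K$, we get $\int_Kq(u)\,du=\int_Kw\,d\Lambda>0$. Hence $q>0$ on an interval around some $t_0\in K$. This interval contains another point $t_1\in K$. No gap lies between $t_0$ and $t_1$, since $q$ would have positive integral over it. Thus the interval $I$ with endpoints $t_0,t_1$ lies in $K$.

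On $I$, \eqref{balance} says that $d\Lambda=(q/w)\,dt$, and \eqref{ode} follows from \eqref{bend}. Finally, $(f_i\circ y)'=0$ on $I$ by \eqref{flat}.
\end{proof}

The next theorem uses the classical parametric transversality argument. ``Almost every'' refers to a finite-dimensional family of perturbations, as in the theory of prevalence \cite{HSY}.

\begin{theorem}\label{generic}
Let $m\ge2$, and let all $f_i,r_i$ be $C^\infty$; the case $r_i\equiv0$ is allowed. Let $\mathcal P$ be the space of real polynomials on $\R^n$ of degree at most $2n$. For Lebesgue-almost every $P\in\mathcal P$, the MIOP obtained by replacing $G_2$ with $G_2\oplus[P,P]$ is regular.
\end{theorem}

\begin{proof}
The vectors $g_\alpha$ of the perturbed problem are smooth functions of $x$ and $DP(x)$. Fix a nonempty set $\mathcal A$ of indices $\alpha$. Where the vectors $g_\alpha$, $\alpha\in\mathcal A$, are affinely independent, let $-v_{\mathcal A}$ be the point of least norm in their affine hull. It is a smooth function of $x$ and $DP(x)$. Let $U_{\mathcal A}$ be the open set of triples $(P,x,e)\in\mathcal P\times\R^n\times\R^n$ at which this independence holds and $\nabla f_1(x)^\top v_{\mathcal A}\ne0$. On $U_{\mathcal A}$ define
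\[
Y:=-\frac{e^\top\nabla^2f_1(x)e}{\nabla f_1(x)^\top v_{\mathcal A}}\,v_{\mathcal A},\qquad
Z:=e^\top\nabla_x+Y^\top\nabla_e,\qquad
\Phi_l:=Z^l(f_2+P).
\]
We claim that
\begin{equation}\label{triangular}
\Phi_l=D^lP(x)[e,\ldots,e]+R_l\big(x,e,DP(x),\ldots,D^{l-1}P(x)\big)
\end{equation}
with $R_l$ smooth. For $l=1$ this holds with $R_1=\nabla f_2(x)^\top e$. Applying $Z$ to \eqref{triangular} produces $D^{l+1}P(x)[e,\ldots,e]$ and terms that involve derivatives of $P$ of order at most $l$, because $Y$ involves only $DP$. The claim follows by induction.

Fix $(P,x,e)\in U_{\mathcal A}$ with $\|e\|=1$, and put $Q_l(z):=(e^\top(z-x))^l/l!$ for $1\le l\le2n$. By \eqref{triangular}, the derivative of $\Phi_j$ with respect to $P$ in the direction $Q_l$ is $0$ for $j<l$ and $1$ for $j=l$. Thus $(\Phi_1,\ldots,\Phi_{2n})$ is a submersion on $U_{\mathcal A}\cap\{\|e\|=1\}$, a manifold of dimension $\dim\mathcal P+2n-1$. Its zero set is empty or a smooth manifold of dimension $\dim\mathcal P-1$. The projection $\mathcal N_{\mathcal A}$ of this zero set to $\mathcal P$ therefore has measure zero.

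It remains to show that $P$ lies in one of the finitely many sets $\mathcal N_{\mathcal A}$ if the perturbed problem has a neutral arc $y$. Take $I$ from Lemma \ref{odelemma}. By Carath\'eodory's theorem, $-v(y(t))$ is a convex combination, with positive weights, of affinely independent vectors $g_\alpha(y(t))$. It minimizes the norm locally, hence globally, on their affine hull. So $I$ is covered by the sets
\[
\{t\in I:\ v_{\mathcal A}\text{ is defined at }y(t)\text{ and equals }v(y(t))\}.
\]
Each is closed in a relatively open set, hence a countable union of closed sets. By Baire's theorem, one of them contains an open interval. On that interval, $(y,y')$ is an integral curve of $Z$ by \eqref{ode}, and $(f_2+P)\circ y$ is constant. Consequently $\Phi_l(P,y(t),y'(t))=0$ for all $l\ge1$, and $P\in\mathcal N_{\mathcal A}$.
\end{proof}

\section{Convergence Analysis}\label{convergence}

By \eqref{armijo}, the iterates lie in $L_0:=\{x:G_i(x)\preceq G_i(x^0)\text{ for all }i\}$. Each result below names those of the following assumptions that it uses.

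\begin{assumption}\label{lip}
Each $\nabla_{gH}G_i$ is $gH$-Lipschitz continuous on $L_0$; equivalently, $\nabla f_i$ and $|\nabla r_i|$ are Lipschitz continuous on $L_0$.
\end{assumption}

\begin{assumption}\label{below}
Each sequence $\{G_i(x^k)\}$ is bounded below.
\end{assumption}

\begin{assumption}\label{bounded}
The sequence $\{x^k\}$ is bounded, as is the case when $L_0$ is bounded.
\end{assumption}

In these terms, \cite[Theorem 4.1]{MGLL} states that Assumptions \ref{lip} and \ref{below}, together with \eqref{square} and one of (H1), (H2), imply $\liminf\|v^k\|=0$.

Under Assumption \ref{lip} or Assumption \ref{bounded}, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{modulus}
|\Psi(x^k,d)-\Psi(x^l,d)|\le\omega(\|x^k-x^l\|)\,\|d\|\quad\text{for all }k,l,d.
\end{equation}
In the second case this follows from the uniform continuity of the maps $g_\alpha$ on compact sets. Assumption \ref{bounded} also implies Assumption \ref{below}. We write
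\[
h_k:=\frac1{\|d^k\|},\quad e^k:=h_kd^k,\quad a_k:=-\Psi(x^k,e^k)>0,\quad \ell_k:=\|x^{k+1}-x^k\|,\quad\tau_k:=\sum_{j<k}\ell_j,
\]
and $\theta_k:=|\beta_k|\,\|d^{k-1}\|/\|d^k\|$. Step 3 gives
\begin{equation}\label{unit}
\theta_k=\|e^k-h_kv^k\|,\qquad|\theta_k-1|\le h_k\|v^k\|,\qquad e^k=h_kv^k+\theta_ke^{k-1}\ \text{ if }\beta_k\ge0.
\end{equation}
Since $v^k\neq0$ for all $k$, failure of convergence means that
\begin{equation}\label{fail}
\|v^k\|\ge\gamma\quad\text{for some }\gamma>0\text{ and all }k.
\end{equation}
Item (iii) of the next lemma takes the place of the Zoutendijk condition. It shows that the numbers $1/\|d^k\|$ can accumulate only if the iterates travel.

\begin{lemma}\label{travel}
Suppose that (H1) or (H2) holds, together with Assumption \ref{below}, \eqref{modulus} and \eqref{fail}.
\begin{enumerate}
\item[(i)] $\sum a_k\ell_k<+\infty$, $(1-\sigma)a_k\le\omega(\ell_k)$, and $\epsilon_p:=\sup_{k\ge p}a_k\to0$.
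\item[(ii)] $h_k\|v^k\|^2=O(a_k+a_{k-1})$. In particular, $h_k\to0$ and $\theta_k\to1$.
\item[(iii)] Let $\beta_k\ge0$ for all $k$. If $p<q$ and $\eta:=\epsilon_p+\omega(\tau_q-\tau_p)\le\gamma/4$, then $\sum_{k=p+1}^qh_k\le4\eta/\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{armijo}, $f_i(x^k)-f_i(x^{k+1})\ge\rho a_k\ell_k$, which gives the summability. By \eqref{curv} and \eqref{modulus},
\[
(1-\sigma)a_k\le\Psi(x^{k+1},e^k)-\Psi(x^k,e^k)\le\omega(\ell_k).
\]
If $a_k$ stayed away from zero along a subsequence, then $\ell_k\to0$ along it, contradicting this inequality.

(ii) Under (H1), $\kappa h_k\|v^k\|^2\le a_k$. Under (H2), sublinearity, \eqref{unit} and the strong Wolfe conditions give
\[
-a_k\le-h_k\|v^k\|^2+\theta_k\Psi(x^k,e^{k-1})\le-h_k\|v^k\|^2+(1+h_k\|v^k\|)a_{k-1}.
\]
As soon as $a_{k-1}\le\gamma/2$, this yields $h_k\|v^k\|^2\le2(a_k+a_{k-1})$.

(iii) We measure all directions at the single point $x^p$. For $p\le k\le q$, put $z_k:=\Psi(x^p,e^k)$. By \eqref{modulus}, $|z_k|\le\eta$ and $\Psi(x^p,v^k)\le-\|v^k\|^2+\eta\|v^k\|$. Hence, for $p<k\le q$,
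\[
z_k\le h_k\Psi(x^p,v^k)+\theta_kz_{k-1}\le z_{k-1}-h_k\|v^k\|\big(\|v^k\|-2\eta\big)\le z_{k-1}-\tfrac12\gamma^2h_k.
\]
Sum over $k$ and use $z_p-z_q\le2\eta$.
\end{proof}

Gilbert and Nocedal \cite{GN} exploited the fact that a bounded sequence cannot travel far in an almost constant direction. The next proof starts from the same observation and passes to a limit curve.

\begin{proposition}\label{limit}
Suppose that (H1) or (H2) holds with $\beta_k\ge0$, together with Assumption \ref{bounded} and \eqref{fail}. If $\sum\ell_k=+\infty$, then the MIOP \eqref{miop} has a neutral arc.
\end{proposition}

\begin{proof}
\emph{Construction of the curve.} For $\tau_k\le t<\tau_{k+1}$, define
\[
X(t):=x^k+(t-\tau_k)e^k,\qquad E(t):=e^k,\qquad H(t):=\sum_{j\le k}h_j.
\]
These functions are defined on all of $[0,\infty)$. Fix $T$ larger than the diameter of $\{x^k\}$, and consider on $[0,T]$ the shifts
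\[
X_p(t):=X(\tau_p+t),\qquad E_p(t):=E(\tau_p+t),\qquad H_p(t):=H(\tau_p+t)-H(\tau_p).
\]
For $0\le s<t\le T$, the difference $H_p(t)-H_p(s)$ is the sum of $h_k$ over the consecutive indices with $\tau_p+s<\tau_k\le\tau_p+t$. We separate the first of these indices and apply Lemma \ref{travel}(iii) to the others. This gives
\begin{equation}\label{equi}
0\le H_p(t)-H_p(s)\le\sup_{k\ge p}h_k+\frac4{\gamma^2}\big(\epsilon_p+\omega(t-s)\big)
\end{equation}
whenever $\epsilon_p+\omega(t-s)\le\gamma/4$.

Let $V:=\sup\|v^k\|<+\infty$ and $W(x,e):=v(x)-(v(x)^\top e)e$. By \eqref{unit}, we have $e^k-e^{k-1}=h_kv^k+(\theta_k-1)e^{k-1}$ and $\theta_k=1-h_k(v^k)^\top e^k+O(h_k^2)$. Therefore
\begin{equation}\label{turn}
\|e^k-e^{k-1}\|\le2Vh_k\quad\text{and}\quad e^k-e^{k-1}=h_kW(x^k,e^k)+O(h_k^2).
\end{equation}
In particular, $\|E_p(t)-E_p(s)\|\le2V(H_p(t)-H_p(s))$. Also, $X_p$ is $1$-Lipschitz.

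By \eqref{equi}, the triples $(X_p,E_p,H_p)$ are uniformly bounded. Moreover, for each $\varepsilon>0$ there is $\delta>0$ such that, for all large $p$, they oscillate by at most $\varepsilon$ on intervals of length $\delta$. Choose a subsequence that converges at all rational points. By the oscillation bound, it converges uniformly to a continuous triple $(y,e,\Lambda)$. From now on $p$ runs through this subsequence. Clearly $\Lambda$ is nondecreasing and $\|e\|=1$. Since $X_p(t)=X_p(0)+\int_0^tE_p$, we have $y'=e$.

\emph{The curve bends.} Summing \eqref{turn} gives
\[
E_p(t)-E_p(0)=\int_{(0,t]}W(X_p,E_p)\,dH_p+O\Big(H_p(T)\sup_{k\ge p}h_k\Big).
\]
The error tends to zero, and the integrands converge uniformly to the continuous function $W(y,y')$. By the Helly--Bray theorem,
\begin{equation}\label{prebend}
y'(t)-y'(0)=\int_0^tW(y,y')\,d\Lambda.
\end{equation}
If $\Lambda$ were constant, $y$ would be a segment of length $T$ in the closed convex hull of $\{x^k\}$, contrary to the choice of $T$. Thus the support $K$ of $d\Lambda$ is nonempty. It has no isolated points, because $\Lambda$ is continuous.

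\emph{The curve is neutral.} Let $t\in K$. On every interval around $t$, $\Lambda$ is nonconstant, so $H_p$ has a jump there for all large $p$. Hence there are indices $k_p>p$ with $\tau_{k_p}-\tau_p\to t$. By uniform convergence, $x^{k_p}\to y(t)$ and $e^{k_p}\to y'(t)$. Since $a_k\to0$ and $\{f_i(x^k)\}$ is monotone, we obtain
\[
\|v(y(t))\|\ge\gamma,\qquad\Psi(y(t),y'(t))=0,\qquad f_i(y(t))=\lim_{k\to\infty}f_i(x^k).
\]
So the $C^1$ function $f_i\circ y$ is constant on $K$. As $K$ has no isolated points, $\nabla f_i(y)^\top y'=0$ on $K$ for every $i$. Then $\Psi(y,y')=0$ forces $|\nabla r_i(y)|^\top|y'|=0$ on $K$, which proves \eqref{flat}. Consequently $\Psi(y,\pm y')=0$ on $K$, and $v(y)^\top y'=0$ there by Lemma \ref{basic}(ii). Thus $W(y,y')=v(y)$ on $K$, and \eqref{prebend} becomes \eqref{bend}.
\end{proof}

We can now prove the main result. It makes no Lipschitz assumption.

\begin{theorem}\label{main}
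Let the MIOP \eqref{miop} be regular, and let Assumption \ref{bounded} hold. Consider Algorithm 1 with $\beta_k\ge0$ under (H1) or (H2). If
\begin{equation}\label{first}
\sum_{k\ge0}\frac1{\|d^k\|}=+\infty,
\end{equation}
then $\liminf_{k\to\infty}\|v(x^k)\|=0$, and $\{x^k\}$ has a Pareto critical accumulation point.
\end{theorem}

\begin{proof}
Suppose that \eqref{fail} holds. By regularity and Proposition \ref{limit}, $\sum\ell_k<+\infty$. Choose $p$ so large that $\epsilon_p+\omega\big(\sum_{k\ge p}\ell_k\big)\le\gamma/4$. Lemma \ref{travel}(iii) gives $\sum_{k=p+1}^qh_k\le1/\gamma$ for every $q>p$, which contradicts \eqref{first}. The last assertion follows from the continuity of $v$.
\end{proof}

\begin{remark}
Theorem \ref{main} applies to every problem in Proposition \ref{criteria} and to almost every problem in Theorem \ref{generic}. In the latter case, one exceptional null set serves for all starting points, parameter sequences and Wolfe steps. If $f_1$ has bounded sublevel sets, then Assumption \ref{bounded} holds for every perturbation $P$.
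\end{remark}

\subsection{Problems That Need Not Be Regular}

Since $(v^k)^\top d^k>0$ by Lemma \ref{basic}(ii), item (i) below contains \cite[Theorem 4.1]{MGLL}. Its key estimate \eqref{cross} is an interval counterpart of \cite[Lemma 4.2]{LP26}. The elements of $C(x)$ need not be convex combinations of gradients of the endpoint functions, and Lemma \ref{basic}(iv) bridges this gap.

\begin{theorem}\label{allproblems}
Algorithm 1 satisfies $\liminf_{k\to\infty}\|v(x^k)\|=0$ in each of the following cases.
\begin{enumerate}
\item[(i)] Assumptions \ref{lip} and \ref{below} hold, (H1) or (H2) holds, and
\[
\sum_{k\ge0}\frac{1+(v^k)^\top d^k}{\|d^k\|^2}=+\infty.
\]
\item[(ii)] Assumption \ref{bounded} holds, (H1) holds with $\beta_k\ge0$, and
\[
\sum_{k\ge0}\frac1{\|d^k\|\max_{j\le k}\|d^j\|}=+\infty.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that \eqref{fail} holds. We show that the series in question converges.

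(i) Let $L>0$ be a common Lipschitz constant on $L_0$ for all $\nabla f_i$ and all $\Psi(\cdot,e)$ with $\|e\|=1$. Lemma \ref{travel} with $\omega(t)=Lt$ gives $\ell_k\ge(1-\sigma)a_k/L$, and hence
\begin{equation}\label{zout}
\sum a_k^2<+\infty\quad\text{and}\quad\sum h_k^2\|v^k\|^4<+\infty.
\end{equation}
Put $b_k:=\Psi(x^k,-e^k)$ and $\hat b_k:=\min\{1,b_k\}$. We claim that
\begin{equation}\label{cross}
\sum a_k\hat b_k<+\infty.
\end{equation}
Fix $\ell_*>0$ with $L\ell_*^2<\rho a_0\ell_0$, and let $k\ge1$. At $x^k$, each endpoint function $f_i\pm r_i$ is at least $\rho a_0\ell_0$ below its value at $x^0$. While the segment $x^k+te^k$, $0\le t\le\ell_*$, remains in $L_0$, the derivative of each endpoint function along it is at most $\Psi(x^k+te^k,e^k)\le Lt$. The total increase is thus at most $L\ell_*^2/2$. So the segment cannot reach the boundary of $L_0$, and it lies in $L_0$.

The numbers $\Delta_k:=\sum_i(f_i(x^k)-f_i(x^{k+1}))$ are summable, and each term of this sum is at least $\rho a_k\ell_k$. If $\ell_k\le\min\{\ell_*,b_k/(2L)\}$, then Taylor's formula for the function $f_i$ given by Lemma \ref{basic}(iv) yields
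\[
\Delta_k\ge\tfrac12b_k\ell_k-\tfrac12L\ell_k^2\ge\tfrac14b_k\ell_k\ge\tfrac{1-\sigma}{4L}\,a_kb_k.
\]
Otherwise $\Delta_k\ge\rho a_k\min\{\ell_*,b_k/(2L)\}$. This proves \eqref{cross}.

Now put $w_k:=(v^k)^\top e^k$ and $\hat w_k:=\min\{1,w_k\}$. By Lemma \ref{basic}(ii), $0<\hat w_k\le\hat b_k$. By \eqref{fail},
\[
w_k\le\max\{1,\|v^k\|\}\,\hat w_k=O(\|v^k\|^2\hat w_k).
\]
Under (H1), it follows that $h_kw_k=O(a_k\hat b_k)$. Under (H2), Lemma \ref{travel}(ii) gives $h_kw_k=O(a_k\hat b_k+a_{k-1}\hat w_k)$. In this case \eqref{unit} and Lemma \ref{basic}(ii) also give
\[
w_k=h_k\|v^k\|^2+\theta_k(v^k)^\top e^{k-1}\le h_k\|v^k\|^2+\theta_k(b_{k-1}+L\ell_{k-1}),
\]
so that $\hat w_k=O(a_k+a_{k-1}+\hat b_{k-1}+\ell_{k-1})$. In both regimes, \eqref{zout}, \eqref{cross} and Lemma \ref{travel}(i) imply
\begin{equation}\label{hw}
\sum h_kw_k<+\infty.
\end{equation}
The series in (i) is $\sum(h_k^2+h_kw_k)$, so it converges.

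(ii) Choose $p$ and $\delta>0$ with $\epsilon_p+\omega(\delta)\le\gamma/4$. By Lemma \ref{travel}(iii), the sum of $h_k$ over the indices $k\ge p$ with $\tau_k$ in a given interval of length $\delta$ is at most $\sup_jh_j+1/\gamma$. Hence there is a constant $B$ such that
\[
\sum_{j\le k}h_j\le B\Big(1+\sum_{j\le k}\ell_j\Big)\quad\text{for all }k.
\]
The sequence $\mu_k:=\min_{j\le k}h_j$ is nonincreasing, and $\mu_k\le h_k\le a_k/(\kappa\gamma^2)$ by (H1). Summation by parts gives
\[
\sum_k\mu_kh_k\le B\Big(\mu_0+\sum_k\mu_k\ell_k\Big)\le B\Big(\mu_0+\frac1{\kappa\gamma^2}\sum_ka_k\ell_k\Big)<+\infty.\qedhere
\]
\end{proof}

\subsection{Fletcher-Reeves, Conjugate Descent and Dai-Yuan}

We next replace the conditions on $\|d^k\|$ by conditions on $\beta_k$. Write $D_k:=-\Psi(x^k,d^k)$.

\begin{theorem}\label{parameters}
Let (H1) or (H2) hold, and consider one of the following settings.
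\begin{enumerate}
\item[(a)] The MIOP is regular, Assumption \ref{bounded} holds, $\beta_k\ge0$, and $s:=1$.
\item[(b)] Assumptions \ref{lip} and \ref{below} hold, and $s:=2$.
\end{enumerate}
Let $\pi_k>0$ satisfy $|\beta_k|\le\pi_k/\pi_{k-1}$ for all $k\ge1$. If
\[
\sum_{k\ge0}\Big(\frac{\|v^k\|^2}{\pi_k}\Big)^{s}=+\infty\qquad\text{or}\qquad\limsup_{k\to\infty}\frac{D_k}{\pi_k}>0,
\]
then $\liminf_{k\to\infty}\|v(x^k)\|=0$.
\end{theorem}

\begin{proof}
Suppose that \eqref{fail} holds. Then
\[
\sum(h_k\|v^k\|^2)^s<+\infty\quad\text{and}\quad\sum|\theta_k-1|<+\infty.
\]
In setting (a), this follows from Theorem \ref{main}, \eqref{unit} and the boundedness of $\{v^k\}$. In setting (b), it follows from \eqref{zout} and \eqref{hw}, because $\theta_k^2-1=h_k^2\|v^k\|^2-2h_kw_k$. Thus, for a sufficiently large $p$, the products $\prod_{j=p+1}^k\theta_j$ are bounded away from zero. Therefore
\[
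\|d^k\|=\|d^p\|\prod_{j=p+1}^k\frac{|\beta_j|}{\theta_j}=O(\pi_k).
\]
Hence $\sum(\|v^k\|^2/\pi_k)^s<+\infty$ and $D_k/\pi_k=O(a_k)\to0$, a contradiction.
\end{proof}

The hypotheses of \cite[Theorem 4.3]{LP26} imply (H1) and $\inf D_k/\pi_k>0$, so for the Pareto order that theorem is a special case of setting (b). With $\pi_k=|\beta_1\cdots\beta_k|$ and nonzero parameters, we obtain the criterion $\sum_k|\beta_1\cdots\beta_k|^{-s}=+\infty$. For $s=2$ its scalar form is due to Dai and Yuan \cite{DY}.

By Lemma \ref{basic}(ii), the parameters studied in \cite{MGLL} are
\[
\beta_k^{FR}=\frac{\|v^k\|^2}{\|v^{k-1}\|^2},\qquad\beta_k^{CD}=\frac{\|v^k\|^2}{D_{k-1}},\qquad\beta_k^{DY}=\frac{\|v^k\|^2}{\Psi(x^k,d^{k-1})+D_{k-1}}.
\]
There they are multiplied by constants smaller than $1$, $1-\sigma$ and $\frac{1-\sigma}{1+\sigma}$, respectively.

\begin{corollary}\label{classical}
Let (H1) or (H2) hold. In either setting of Theorem \ref{parameters}, $\liminf_{k\to\infty}\|v(x^k)\|=0$ under each of the following rules:
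\begin{enumerate}
\item[(i)] $|\beta_k|\le(1+1/k)^{1/s}\beta_k^{FR}$ for all $k\ge1$;
\item[(ii)] $0\le\beta_k\le\beta_k^{CD}/(1+\sigma)$ for all $k\ge1$, with strong Wolfe steps;
\item[(iii)] $0\le\beta_k\le\beta_k^{DY}$ for all $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\pi_k=(k+1)^{1/s}\|v^k\|^2$. When $\beta_k\ge0$, sublinearity gives
\[
D_k\ge\|v^k\|^2-\beta_k\Psi(x^k,d^{k-1}).
\]
In case (ii), this yields $D_k\ge\|v^k\|^2-\sigma\beta_kD_{k-1}\ge\|v^k\|^2/(1+\sigma)$. Since also $D_0=\|v^0\|^2$, we get $\beta_k\le\beta_k^{FR}$, and (i) applies. In case (iii), the denominator of $\beta_k^{DY}$ is positive by \eqref{curv}, and the same inequality yields $D_k\ge\beta_kD_{k-1}$. Take $\pi_k=D_k$.
\end{proof}

\section{Sharpness Examples}\label{examples}

Let $A:=\operatorname{diag}(1,2)$. For $\lambda\in\{0,1\}$, let $(\mathrm P_\lambda)$ be the biobjective MIOP on $\R^2$ with
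\[
f_1(x):=\tfrac12x^\top Ax+\lambda x_1,\qquad f_2(x):=\tfrac12x^\top Ax-\lambda x_1,\qquad r_1=r_2\equiv1.
\]
Assumptions \ref{lip}--\ref{bounded} hold for every run. The problem $(\mathrm P_1)$ is regular by Lemma \ref{odelemma}: if $f_1$ and $f_2$ are constant along a curve, so are $x_1$ and $x_2^2$, and the curve cannot have unit speed. The problem $(\mathrm P_0)$ is scalar in effect. Items (ii) and (iii) below are in the spirit of the scalar examples in \cite{DY} and \cite{Dai,Powell}, respectively.

\begin{proposition}\label{sharp}
Let $\rho\le1/2$, and let $M_k>0$ for $k\ge1$. In each of the following cases there is a run of Algorithm 1 with strong Wolfe steps that satisfies (H1) with $\kappa=1$ and has $\inf_k\|v^k\|>0$.
\begin{enumerate}
\item[(i)] On $(\mathrm P_1)$, with $\beta_k>0$ and $\|d^k\|=\Theta(M_k)$, whenever $\sum M_k^{-1}<+\infty$.
\item[(ii)] On $(\mathrm P_0)$, with $\beta_k>0$ and $\|d^k\|=\Theta(M_k)$, whenever $\sum M_k^{-2}<+\infty$.
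\item[(iii)] On $(\mathrm P_1)$, with $\|d^k\|=\Theta(k)$, if negative parameters are allowed.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $C(x)=\{(x_1+u,2x_2):|u|\le\lambda\}$ and $\Psi(x+td,d)=\Psi(x,d)+t\,d^\top Ad$. Along a descent direction we always take the exact step, defined by $\Psi(x^{k+1},d^k)=0$. Then $\ell_k=a_k/((e^k)^\top Ae^k)\le a_k$, and each $f_i$ decreases by at least $a_k\ell_k/2$, with equality if $\lambda=0$. So the strong Wolfe conditions hold. We start from $x^0=(\lambda+2,1)$, which gives $d^0=(-2,-2)$ and $x^1=(\lambda+\frac23,-\frac13)$.

(i), (ii) Let $V$ bound the norms of the elements of $C(x)$ for $x\in L_0$. Set $\beta_k:=NM_k/\|d^{k-1}\|$, where the constant $N$ satisfies $N\inf_kM_k\ge2V$. As long as the algorithm has not stopped, we have $\Psi(x^k,d^{k-1})=0$ for $k\ge1$. Sublinearity and the triangle inequality give
\[
-V^2\le\Psi(x^k,d^k)\le-\|v^k\|^2,\qquad\tfrac12NM_k\le\|d^k\|\le\tfrac32NM_k.
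\]
Thus (H1) holds with $\kappa=1$, and $\ell_k\le a_k\le2V^2/(NM_k)$.

In case (i), choose $N$ so large that $\sum_{k\ge1}2V^2/(NM_k)\le\frac16$. By induction, $|x_2^k|\ge\frac16$ and $\|v^k\|\ge\frac13$ for all $k\ge1$. In case (ii), $f_1(x^1)=\frac13$, and step $k$ decreases $f_1$ by at most $2V^4/(NM_k)^2$. Choose $N$ so large that these bounds sum to at most $\frac16$. By induction, $\|v^k\|^2=\|Ax^k\|^2\ge2f_1(x^k)\ge\frac13$ for all $k\ge1$.

(iii) Put $\zeta_0:=1$, $\zeta_k:=1/k$ for $k\ge1$, and
\[
u_0:=2,\qquad u_{k+1}:=u_k\,\frac{2-\zeta_k\zeta_{k+1}}{2+\zeta_{k+1}^2},\qquad B_k:=\frac{u_k(1+\zeta_k^2)}{\zeta_k+\zeta_{k+1}}.
\]
Since $\sum\zeta_k^2<+\infty$, the sequence $\{u_k\}$ decreases to a positive limit. Define
\[
x^k:=\big(1+u_k,\ \tfrac12(-1)^ku_k\zeta_k\big),\qquad d^k:=-B_k\big(\zeta_{k+1},\ (-1)^k\big).
\]
The recursion for $u_k$ gives $x^{k+1}=x^k+t_kd^k$ with $t_k=(u_k\zeta_k+u_{k+1}\zeta_{k+1})/(2B_k)>0$. Since $x_1^k>1$, we have $v^k=-u_k(1,(-1)^k\zeta_k)$, and $\Psi(x^k,d)=-(v^k)^\top d$ whenever $d_1\le0$. Substitution gives
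\[
d^0=v^0,\qquad\Psi(x^k,d^k)=-\|v^k\|^2,\qquad\Psi(x^{k+1},d^k)=0.
\]
For $k\ge1$, both $d^k-v^k$ and $d^{k-1}\neq0$ are therefore orthogonal to $v^k\neq0$ in the plane. So $d^k=v^k+\beta_kd^{k-1}$ for some $\beta_k\in\R$, and we have a run of Algorithm 1 with exact steps. It satisfies $\|v^k\|\ge\lim u_k>0$ and $\|d^k\|=\Theta(B_k)=\Theta(k)$.
\end{proof}

By item (i), no condition on the order of growth of $\|d^k\|$ that is weaker than \eqref{first} can be used in Theorem \ref{main}. Item (ii) with $M_k=k$ shows that regularity cannot be omitted, and item (iii) shows the same for $\beta_k\ge0$.

\section{Conclusion and Future Directions}\label{conclusion}

For regular MIOPs, bounded iterates and nonnegative parameters, we have shown that $\sum\|d^k\|^{-1}=+\infty$ is the exact growth condition that guarantees global convergence, and that continuity of the gradients is enough (Theorem \ref{main} and Proposition \ref{sharp}). Regular problems include those with an objective of strictly convex width and almost all smooth problems with two or more objectives (Proposition \ref{criteria} and Theorem \ref{generic}). We have also weakened the growth condition for arbitrary problems (Theorem \ref{allproblems}) and enlarged the admissible FR, CD and DY ranges (Corollary \ref{classical}).

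The proof of Theorem \ref{main} uses compactness and gives no bound on the number of iterations. It would be useful to find a quantitative form of regularity that does. We also leave open what can replace Assumption \ref{bounded} in that theorem, and whether the degree $2n$ in Theorem \ref{generic} can be made independent of $n$.

\end{document}
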